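\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Latent Variable Models are Low Rank in Every Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix whose entries are a smooth function of latent row and column variables is often said to be approximately of low rank, however many latent coordinates there are. The known general bound does not show this, because its constant grows with the latent dimension, and the statement is false without a further hypothesis. We prove it for two broad classes of models. The first consists of networks built from arbitrary linear maps of bounded spectral norm, products and contractions of arrays, and smooth entrywise nonlinearities. The second consists of smooth models that are unchanged when the latent coordinates are relabeled. In both classes an $m\times n$ matrix can be approximated entrywise to within $\epsilon$ by one of rank $\mathcal{O}(\log(m+n))$, with a constant independent of every latent and hidden dimension. For entire nonlinearities, and for symmetric models with exponentially bounded derivatives, the rank is $\mathcal{O}(\log(m+n)/\epsilon^2)$. We also find how much smoothness is needed. Networks of vectors with a Lipschitz activation and arbitrary biases have logarithmic rank exactly when the activation is smooth in Zygmund's sense; otherwise a single layer generates every matrix. For symmetric models a uniformly continuous second derivative suffices, and a bounded one does not.
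\end{abstract}

\section{Introduction}
Tables of ratings, word counts, and gene expression levels are routinely compressed by low rank approximation, although the processes that produce them are neither linear nor low dimensional. Udell and Townsend~\cite{UT} proposed an explanation. Suppose that $X_{ij}=f(\alpha_i,\beta_j)$, where the latent variables $\alpha_i$ and $\beta_j$ lie in a Euclidean ball of $\R^N$ and the partial derivatives of $f$ grow at most exponentially with their order. They call such a model \emph{nice}, and they show that $X\in\R^{m\times n}$ is then within $\epsilon$ of a matrix of rank $\mathcal{O}(\log(m+n)/\epsilon^2)$ in every entry. They conclude that the number $N$ of underlying genres or topics is immaterial.

That conclusion is what one would most like to know, but it does not follow. As Budzinskiy~\cite{Bud} points out, the constant in the bound grows rapidly with $N$, and when $N$ is fixed a Taylor expansion already gives a rank independent of $m$ and $n$. An elementary observation shows that the dependence on $N$ cannot be removed.

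\addtocounter{theorem}{-1}
\begin{theorem}\label{thm:zero}
Let $X\in\R^{n\times n}$. There is a quartic polynomial $f$ on $\R^n\times\R^n$ such that $X_{ij}=f(e_i,e_j)$ and $|D^\mu f(\alpha,\beta)|\le 2^{|\mu|}\|X\|_{\max}$ for every multi-index $\mu$ and all $\|\alpha\|,\|\beta\|\le1$.
\end{theorem}

Thus smoothness alone explains nothing in high dimension. Bounds independent of $N$ are known for some special kernels, such as functions of one inner product or one distance~\cite{Bud}. These have the linear algebra built in: the row and the column interact through a single number. We want to know whether low rank survives when they interact nonlinearly in all $N$ coordinates, and when the results are mixed and made to interact again.

It does. Informally:
\begin{center}
\emph{``If every nonlinearity is smooth, and acts either entrywise or symmetrically,\\ then the latent dimension does not matter.''}
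\end{center}
Theorem~\ref{thm:main} makes this precise for networks of arbitrary width, with weight matrices that are restricted only in spectral norm. Theorem~\ref{thm:dichotomy} determines exactly which nonlinearities may be used in a network of vectors. Theorems~\ref{thm:nice} and~\ref{thm:two} treat models for which no formula is given, and which are only assumed to be unchanged when the topics are relabeled.

Our main tool is a Grothendieck inequality for multilinear expressions in which products of arrays alternate with arbitrary linear maps (Lemma~\ref{lem:monomial}). It allows us to factor a power series without expanding it in the $N$ coordinates, which is the step that brings the dimension into the argument of~\cite{UT}.

The results support the warning in~\cite{UT} against reading meaning into low rank. A deep nonlinear mechanism with any number of active topics produces the same rank growth as a plain inner product. They also show that the phenomenon can fail abruptly: replacing a smooth activation by one with a kink raises the worst-case rank from order $\log n$ to order $n$.

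Throughout, $\|z\|$ is the Euclidean norm of all the entries of a vector or array, $\|W\|_2$ is the spectral norm, $\|X\|_{\max}$ is the largest absolute entry, $e_i$ is a coordinate vector, and $\odot$ is the entrywise product.

\section{Background material}\label{sec:background}

\subsection{The $\epsilon$-rank of a matrix}
Following~\cite{UT}, we write
\[
\rank_\epsilon(X)=\min\{\rank(A):\|X-A\|_{\max}\le\epsilon\}.
\]
It can be nearly full. All singular values of an $n\times n$ Hadamard matrix $H$ equal $\sqrt n$, so $\|H-A\|^2\ge n(n-\rank A)$ by the Eckart--Young theorem. Hence $\rank_{1/2}(H)\ge 3n/4$.

\subsection{Log-rank classes and universal classes}
A \emph{model} is a real function $f(\alpha,\beta)$ of two latent variables. It \emph{generates} each matrix $X_{ij}=f(\alpha_i,\beta_j)$ obtained from points of its domain. Our upper bounds hold for every choice of the points, and hence for random points from any distributions. A \emph{class} is a set of models, whose latent dimensions may differ and need not be bounded.

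\begin{definition}
A class is of \emph{log-rank} if for each $\epsilon>0$ there is a $C_\epsilon$ such that $\rank_\epsilon(X)\le C_\epsilon\log(m+n)$ for every $X\in\R^{m\times n}$ generated by any of its members. It is \emph{universal} if there is a $c>0$ such that, for every matrix $X$ with $\|X\|_{\max}\le1$, some member generates $cX$.
\end{definition}

This notion of log-rank is stricter than that of~\cite{UT}, which allows powers of the logarithm. A universal class generates $n\times n$ matrices whose $c/2$-rank is at least $3n/4$, for arbitrarily large $n$.

\subsection{The projective norm}
Let $T$ be a real function on a product of finite sets. Its \emph{projective norm} $\|T\|_\pi$ is the least value of $\sum_t|\lambda_t|$ over all representations
\[
T(w_1,\dots,w_s)=\sum_t\lambda_t\,\phi_{t,1}(w_1)\cdots\phi_{t,s}(w_s),\qquad |\phi_{t,k}|\le1.
\]
On a product of infinite sets we take the supremum over products of finite subsets. The norm dominates the supremum norm, satisfies $\|TT'\|_\pi\le\|T\|_\pi\|T'\|_\pi$, and obeys the triangle inequality for pointwise convergent series. It does not increase under \emph{substitution}, in which each $w_k$ is replaced by a function of one new variable, even if several $w_k$ depend on the same new variable.

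The following sampling argument is standard; see, for example,~\cite{LeeS}.

\begin{lemma}\label{lem:sample}
If $f$ generates $X\in\R^{m\times n}$, then $\rank_\epsilon(X)\le\lceil 2\|f\|_\pi^2\log(3mn)/\epsilon^2\rceil$.
\end{lemma}
\begin{proof}
Write $X=\sum_t\lambda_tX_t$, where $X_t$ has rank one, $\|X_t\|_{\max}\le1$, $\lambda_t\ge0$, and $\Lambda=\sum_t\lambda_t\le\|f\|_\pi$. Average $r$ independent matrices, each equal to $\Lambda X_t$ with probability $\lambda_t/\Lambda$. By Hoeffding's inequality, a given entry has error above $\epsilon$ with probability at most $2\exp(-r\epsilon^2/(2\Lambda^2))$. For the stated $r$ these probabilities sum to at most $2/3$.
\end{proof}

Consequently, a class is of log-rank if, for each $\epsilon$, its members can be uniformly approximated to within $\epsilon$ by functions with a common bound on their projective norms. We build such functions with a uniform form of the Weierstrass theorem.

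\begin{lemma}\label{lem:weier}
Given a bounded equicontinuous family of functions on a cube and $\eta>0$, there is a finite set of polynomials such that each function is uniformly within $\eta$ of one of them.
\end{lemma}
\begin{proof}
The family has a finite $\eta/2$-net by the Arzel\`a--Ascoli theorem. Approximate each member of the net to within $\eta/2$.
\end{proof}

\subsection{Grothendieck's inequality}
We use Grothendieck's inequality in its dual form~\cite{Pisier}, with Krivine's bound~\cite{Krivine} on the constant rounded up to $2$.

\begin{lemma}[Grothendieck's inequality]\label{lem:GT}
In every dimension, the function $(u,v)\mapsto\ip uv$ on the product of two Euclidean unit balls has projective norm at most $2$.
\end{lemma}

\subsection{Smooth models are universal}
\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Take $f(\alpha,\beta)=\sum_{i,j}X_{ij}\alpha_i^2\beta_j^2$. For $\|\alpha\|\le1$ and any multi-index $\nu$, we have $\sum_i|D^\nu(\alpha_i^2)|\le2^{|\nu|}$. Multiply this by the same bound for $\beta$.
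\end{proof}

\section{Related work}

\subsection{Bounds on $\epsilon$-rank}
The closest work is that of Budzinskiy~\cite{Bud}. He obtains logarithmic bounds independent of $N$ for analytic functions of an inner product or of a squared distance, and for shift-invariant positive definite kernels. Positive semidefinite matrices were treated by Alon, Lee, Shraibman, and Vempala~\cite{ALSV}, and the link between approximate rank and factorization norms is developed in~\cite{LeeS,LinialS}. Other entrywise bounds exploit a low intrinsic dimension~\cite{AP} or decaying eigenvalues~\cite{Modell}, neither of which we assume. Alon's lower bound for the identity matrix~\cite{Alon} shows that the rate $\log(m+n)/\epsilon^2$ cannot be improved by more than a factor of order $\log(1/\epsilon)$, even for $f=\ip\alpha\beta$.

\subsection{Multilinear Grothendieck inequalities}
Lemma~\ref{lem:GT} fails for general bounded trilinear forms~\cite{Varopoulos}. Blei~\cite{Blei79,Blei14} and Tonge~\cite{Tonge} extended it to forms such as $\sum_iu_iv_iw_i$, and Blei treated contractions of arrays in which each index occurs at least twice. Lemma~\ref{lem:monomial} belongs to this line of work, and its inductive use of the bilinear inequality is in the spirit of Tonge's argument. What we need, and have not found there, is that arbitrary operators may be inserted between successive products.

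\subsection{Networks and symmetric functions}
Neural networks have been proposed as a replacement for matrix factorization in recommender systems~\cite{He}, but well tuned inner products were found to perform at least as well~\cite{Rendle}. Vardi, Shamir, and Srebro~\cite{VSS} found a contrast between smooth and nonsmooth activations for a different question, the sample complexity of networks with one hidden layer of bounded spectral norm. The smoothness condition in Theorem~\ref{thm:dichotomy} is Zygmund's~\cite{Zygmund}, and entrywise maps that are nearly additive without being linear are familiar from Kalton and Peck~\cite{KP}.

Nemirovskii and Semenov~\cite{NS} showed that smooth functions on the ball of a Hilbert space need not be limits of polynomials, while sufficiently smooth symmetric ones are. Theorem~\ref{thm:two} rests on an approximation result of the latter kind, which we prove in the form that we need. Permutation-invariant functions of two bit strings are studied in~\cite{GKS}.

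\section{Any smooth network is of log-rank}\label{sec:networks}
An array of order $k$ has $k$ indices, or \emph{modes}. Scalars have order zero and vectors have order one. Fix $R\ge1$ and a family $\Sigma$ of functions $\sigma:\R\to\R$ with $\sigma(0)=0$.

\begin{definition}\label{def:network}
A \emph{network} starts from latent arrays $\alpha$ and $\beta$, and from constant arrays, all of norm at most $R$. It computes a scalar $f(\alpha,\beta)$ by a finite sequence of the following \emph{gates}, whose results may be reused.
\begin{itemize}[leftmargin=*,noitemsep]
\item \emph{Linear map.} Apply a matrix $W$ with $\|W\|_2\le R$ along one mode of an array, or multiply an array by a number of absolute value at most $R$.
\item \emph{Sum.} Add two arrays of the same shape.
\item \emph{Product.} Given $z$ and $z'$, choose $p\ge0$ disjoint \emph{pairs}, each consisting of a mode of $z$ and a mode of $z'$ of the same size. In $z\otimes z'$, set the two indices of each pair equal, and either keep the common index or sum over it. List the remaining modes in any order.
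\item \emph{Activation.} Apply a function from $\Sigma$ to each entry of an array. The function may depend on the first index of the entry.
\end{itemize}
The \emph{architecture} records the gates, their connections, and the modes that they use. It records neither the sizes of the modes nor the matrices, constants, and functions.
\end{definition}

By the Cauchy--Schwarz inequality, the output of a product gate has norm at most $\|z\|\|z'\|$. Inner, outer, entrywise, and matrix products are all product gates. Biases are included by taking $\Sigma$ to be the family of \emph{translates} $t\mapsto\sigma(b+t)-\sigma(b)$, $b\in\R$, of one function. Networks include the following models.
\begin{itemize}[leftmargin=*,noitemsep]
\item \emph{Link functions,} such as $h(\alpha^TW\beta)$ and $h(\|\alpha-\beta\|^2)$.
\item \emph{Deep models,} such as $\|W_L\sigma(\cdots W_1\sigma(A\alpha+B\beta))\|^2$, with layers of any width.
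\item \emph{Gating and attention,} such as the layers $z\mapsto\sigma(Wz)\odot W'z$ and $Z\mapsto\sigma(ZWZ^T)ZW'$, where $Z$ has any number of rows and columns.
\end{itemize}
The restriction of linear maps to one mode is necessary. The model of Theorem~\ref{thm:zero} is $\ip{\alpha\otimes\beta}{W(\alpha\otimes\beta)}$ for a diagonal $W$ that acts on both modes at once.

\begin{theorem}\label{thm:main}
Fix an architecture, $R$, and $\Sigma$. Write each $\sigma\in\Sigma$ as $\sigma(t)=t\,g(t)$, and let $\mathcal G$ be the family of the functions $g$. Let $X\in\R^{m\times n}$ be generated by a network with these data, and let $0<\epsilon<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If the members of $\mathcal G$ are entire and uniformly bounded on each compact subset of $\mathbb C$, then
\[
\rank_\epsilon(X)\le C\epsilon^{-2}\log(m+n).
\]
\item If they are holomorphic on a common open set $U\supset\R$ and uniformly bounded on each of its compact subsets, then $\rank_\epsilon(X)\le C\epsilon^{-C}\log(m+n)$.
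\item If they are uniformly bounded and equicontinuous on each bounded interval, then $\rank_\epsilon(X)\le C_\epsilon\log(m+n)$.
\end{enumerate}
The constants depend only on the architecture, $R$, and $\Sigma$, and in \textup{(c)} on $\epsilon$. They do not depend on the size of any mode.
\end{theorem}

The translates of the sine and of the Gaussian error linear unit satisfy (a). Those of $\tanh$, the logistic function, and the softplus satisfy (b). Those of any function with a bounded, uniformly continuous derivative satisfy (c).

The proof expands a network into multilinear terms and bounds each of them. A \emph{monomial} is an expression tree made of product gates and of linear gates of norm at most one, whose leaves are distinct variables ranging over unit balls of arrays. We begin with the bound for a single monomial.

\begin{lemma}[Grothendieck inequality for monomials]\label{lem:monomial}
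If a scalar-valued monomial $T$ has $p$ pairs in all of its product gates together, then $\|T\|_\pi\le2^p$.
\end{lemma}
\begin{proof}
We use induction on $p$. If $p=0$, no mode is ever removed. All leaves are then scalars, and $T$ is their product times a constant of absolute value at most one.

Let $p\ge1$. Choose a product gate that has a pair, and whose two operands are computed without any pairs. Each operand is an outer product of leaves with linear gates applied along some modes. Every such linear gate can be moved onto the leaf that supplies its mode, and a scalar factor onto any leaf. It maps the unit ball into a unit ball, so by substitution we may assume that it is absent.

Take one pair of the chosen gate. It joins a mode of a leaf $w$ in the first operand to a mode of a different leaf $w'$ in the second. Slice $w$ along this mode, and write its $i$th slice as $a_i\hat w_i$, where $a_i$ is the norm of the slice and $\|\hat w_i\|\le1$. Define $a_i'$ and $\hat w_i'$ in the same way. Then $\sum_ia_i^2\le1$ and $\sum_i(a_i')^2\le1$. The value of $T$ is linear in the output of the chosen gate. Hence, with $y$ denoting the other leaves,
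\begin{equation}\label{eq:slice}
T(w,w',y)=\sum_i a_ia_i'\,T'(\hat w_i,\hat w_i',e_i,y).
\end{equation}
Here $T'$ is the monomial obtained by deleting the pair and its two modes. If the common index was kept, the first operand of the gate acquires, by an outer product, a new vector leaf that supplies this mode; that leaf is the third argument of $T'$. If the index was summed, $T'$ ignores its third argument. In either case $T'$ has $p-1$ pairs.

Restrict each leaf of $T$ to a finite set. Only finitely many arguments of $T'$ occur in~\eqref{eq:slice}, and on the product of these finite sets the induction hypothesis gives
\[
T'(\hat w,\hat w',e,y)=\sum_t\lambda_t\,\phi_t(\hat w)\phi_t'(\hat w')\psi_t(e)\chi_t(y),\qquad\sum_t|\lambda_t|\le2^{p-1}.
\]
All factors are bounded by one, and $\chi_t$ is a product of such functions of single leaves. Substituting in~\eqref{eq:slice}, we obtain
\[
T(w,w',y)=\sum_t\lambda_t\ip{u_t(w)}{v_t(w')}\chi_t(y),
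\]
where
\[
u_t(w)_i=a_i\phi_t(\hat w_i)\psi_t(e_i),\qquad v_t(w')_i=a_i'\phi_t'(\hat w_i').
\]
The vector $u_t(w)$ depends only on $w$, the vector $v_t(w')$ depends only on $w'$, and both have norm at most one. By Lemma~\ref{lem:GT}, $\|T\|_\pi\le2\sum_t|\lambda_t|\le2^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $g_j=\sup_{g\in\mathcal G}|g^{(j)}(0)|/j!$. By Cauchy's estimate, $\sum_jg_jx^j$ converges for all $x$. Assign a \emph{majorant} $[z]$ to each array $z$ of the network. Latent and constant arrays have majorant $R$. The majorant of the output of a gate is
\[
R[z],\qquad [z]+[z'],\qquad 2^p[z][z'],\qquad\text{or}\qquad [z]\sum_{j\ge0}g_j\bigl(2^k[z]\bigr)^j,
\]
for a linear map, a sum, a product with $p$ pairs, or an activation of an array of order $k$, respectively. These numbers are finite and do not depend on the sizes of the modes.

We claim that each array is a series
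\begin{equation}\label{eq:series}
z=\sum_T\lambda_TT,\qquad \sum_T|\lambda_T|2^{p(T)}\le[z].
\end{equation}
Here $T$ is a monomial with $p(T)$ pairs, evaluated with each leaf equal to $\alpha/R$, to $\beta/R$, or to a constant array divided by $R$. Monomials have Euclidean norm at most one, so such a series converges absolutely. The claim holds for the inputs. It is preserved by linear maps and sums, and by products after expanding. An activation sends $z$ to
\[
\sum_{j\ge0}D_j\,z^{\odot(j+1)},
\]
where $D_j$ is a diagonal matrix acting along the first mode (a number if $k=0$) and $\|D_j\|_2\le g_j$. The entrywise power uses $j$ product gates with $k$ pairs each. Hence the claim is preserved here too.

Lemma~\ref{lem:monomial} and substitution now give $\|f\|_\pi\le[f]$, and Lemma~\ref{lem:sample} gives
\[
\rank_\epsilon(X)\le\bigl\lceil 2[f]^2\log(3mn)/\epsilon^2\bigr\rceil .
\]

(b) Multiply all latent and constant arrays by a complex number $\zeta$, and let $f_\zeta$ be the resulting output, so that $f=f_1$. Let $U_\tau$ be the set of complex numbers at distance less than $\tau$ from $[0,1]$. We show that there are $0<\rho<\tau$ and $B$, depending only on the architecture, $R$, and $\Sigma$, such that
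\begin{enumerate}[label=(\roman*),noitemsep]
\item $f_\zeta=\sum_j\zeta^jF_j$ for $|\zeta|\le\rho$, with real functions $F_j$ satisfying $\sum_j\rho^j\|F_j\|_\pi\le1$;
\item for all $\alpha$ and $\beta$, the function $\zeta\mapsto f_\zeta(\alpha,\beta)$ is holomorphic and bounded by $B$ on $U_\tau$.
\end{enumerate}
For (i), the series $\sum_jg_jx^j$ still has a positive radius of convergence. If the inputs have majorant $\rho R$, all majorants are finite for small $\rho$ and tend to zero with $\rho$. Group the monomials in~\eqref{eq:series} by their number $j$ of leaves.

For (ii), go through the gates in order. Linear maps, sums, and products preserve holomorphy and boundedness. Suppose that the input $z_\zeta$ of an activation is holomorphic with $\|z_\zeta\|\le B$ on $U_\tau$. It is real for $\zeta\in[0,1]$. If $\tau'\le\tau/2$ and $\zeta\in U_{\tau'}$, Cauchy's estimate shows that every entry of $z_\zeta$ is within $2B\tau'/\tau$ of $[-B,B]$. For small $\tau'$ these entries lie in a fixed compact subset of $U$, on which $\mathcal G$ is bounded by some $G$. The output is then holomorphic on $U_{\tau'}$ and has norm at most $GB$.

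We pass from (i) and (ii) to an approximation by re-expanding in a conformal variable, a classical device used for a similar purpose in~\cite{Barvinok}. Let $\varphi$ map the unit disc conformally onto $U_\tau$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $\varphi(x_0)=1$ for some $0<x_0<1$. Write $f_{\varphi(x)}=\sum_jh_jx^j$. By (ii), $|h_j|\le B$ everywhere. Choose $0<\kappa<1$ with $|\varphi|\le\rho$ on the disc of radius $\kappa$. The coefficient of $x^j$ in $\varphi(x)^l$ is at most $\rho^l\kappa^{-j}$ in absolute value, so (i) gives $\|h_j\|_\pi\le\kappa^{-j}$. Therefore
\[
\Bigl|f-\sum_{j\le J}h_jx_0^j\Bigr|\le\frac{Bx_0^{J+1}}{1-x_0},\qquad
\Bigl\|\sum_{j\le J}h_jx_0^j\Bigr\|_\pi\le(J+1)\kappa^{-J}.
\]
Take $J=\mathcal{O}(\log(2/\epsilon))$ so that the first bound is at most $\epsilon/2$. The second is then polynomial in $1/\epsilon$, and Lemma~\ref{lem:sample} with tolerance $\epsilon/2$ completes the proof.

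(c) Since $\mathcal G$ is bounded on intervals, there is a $B$ that bounds the norm of every array in every network under consideration. Let $G$ and $\omega$ be a common bound and modulus of continuity for $\mathcal G$ on $[-B-1,B+1]$. Using Lemma~\ref{lem:weier}, replace each $g$ by a polynomial from a fixed finite set, with error at most $\eta$ on that interval. Mark the arrays and activations of the new network by tildes. If $\|\tilde z-z\|\le1$, then
\[
\|\tilde\sigma(\tilde z)-\sigma(z)\|\le\eta\|\tilde z\|+G\|\tilde z-z\|+\omega(\|\tilde z-z\|)\|z\|.
\]
The other gates are Lipschitz on bounded sets, with constants independent of the sizes of the modes. By induction on the gates, $\sup|\tilde f-f|\to0$ as $\eta\to0$, uniformly over the networks. Fix $\eta$ so that this error is at most $\epsilon/2$, and apply (a) to $\tilde f$.
\end{proof}

\begin{remark}
The proof never uses that there are only two latent variables. With $d$ of them it bounds the entrywise approximate CP rank of the generated $n_1\times\dots\times n_d$ tensor, with $\log(3n_1\cdots n_d)$ in place of $\log(3mn)$.
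\end{remark}

For residual networks with small steps the bound is independent of the depth as well.

\begin{corollary}
Suppose that each $\sigma\in\Sigma$ is holomorphic with $|\sigma'|\le M$ on the strip $|\mathrm{Im}\,t|<\tau_0$. Let
\[
z_0=\alpha+\beta,\qquad z_{l+1}=z_l+L^{-1}A_l\,\sigma(W_lz_l),\qquad f=\ip{z_L}{Wz_L},
\]
where $\alpha$ and $\beta$ are vectors of norm at most $R$ and all matrices have spectral norm at most $R$. Then the bound of Theorem~\ref{thm:main}\textup{(b)} holds with $C$ depending only on $R$, $M$, and $\tau_0$.
\end{corollary}
\begin{proof}
It suffices to check (i) and (ii) uniformly in $L$. We have $|g|\le M$ on the strip, so $g_j\le M\tau_0^{-j}$. Hence $[z_{l+1}]\le(1+2MR^2/L)[z_l]$ as long as $4R[z_l]\le\tau_0$. Starting from $[z_0]=2\rho R$, this gives (i) for a $\rho$ independent of $L$. Similarly, for $t\in[0,1]$ we have $\|z_l(t)\|\le2Re^{MR^2}$, and
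\[
\|z_l(\zeta)-z_l(t)\|\le2Re^{MR^2}|\zeta-t|
\]
as long as the arguments of the activations remain in the strip. They do so when $2R^2e^{MR^2}|\zeta-t|<\tau_0$, which gives (ii).
\end{proof}

\subsection{Exactly which activations give log-rank}
A \emph{vector network} is one in which every array is a vector or a scalar. Say that $\Sigma$ is \emph{additive at small scales} if
\begin{equation}\label{eq:additive}
\sup_{\sigma\in\Sigma}|\sigma(u+v)-\sigma(u)-\sigma(v)|=o(|u|+|v|)\qquad\text{as }(u,v)\to0.
\end{equation}
For the translates of one function $\sigma$, this is Zygmund's smoothness condition
\[
\sup_b|\sigma(b+t)-2\sigma(b)+\sigma(b-t)|=o(t).
\]
Indeed, one direction follows by taking $v=-u$. For the other, $\sigma(b+u+v)-\sigma(b+u)-\sigma(b+v)+\sigma(b)$ is the difference of two second differences centered at $b+(u+v)/2$. The condition is weaker than differentiability: it allows the behavior $t\sin\log\log(1/|t|)$ near zero.

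\begin{theorem}\label{thm:dichotomy}
Suppose that the members of $\Sigma$ have a common Lipschitz constant.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\Sigma$ is additive at small scales, then for each architecture and each $R$ the class of vector networks is of log-rank.
\item Otherwise, the class of networks
\[
f(\alpha,\beta)=\ip{\sigma(\alpha+\beta)}{W\sigma(\alpha+\beta)},\qquad\sigma\in\Sigma,\quad\|W\|_2,\|\alpha\|,\|\beta\|\le1,
\]
is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Regard scalars as vectors of length one. A \emph{split sum} of size $(Q,\Gamma)$ is a vector-valued function
\[
\sum_{k=1}^Qc_k(\alpha,\beta)\,u_k,\qquad\|c_k\|_\pi\le\Gamma,\quad\|u_k\|\le1,
\]
in which each vector $u_k$ is a function of $\alpha$ alone or of $\beta$ alone. We show that, for each accuracy, every array of the network is uniformly approximated by a split sum whose size depends only on that accuracy, the architecture, $R$, and $\Sigma$. A scalar split sum has projective norm at most $Q\Gamma$, so this proves (a).

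The inputs are split sums. All gates are uniformly Lipschitz on bounded sets, so it suffices to approximate the result of applying one gate to exact split sums. Linear maps, sums, and multiplication by a scalar give split sums of bounded size. So do inner products, by Lemma~\ref{lem:GT}.

For entrywise products it suffices to treat $u\odot u'$, where each factor has norm at most one and depends on one latent variable. Let $i_1,i_2,\dots$ list the indices in order of decreasing $|u_i|$. Then
\[
\Bigl\|u\odot u'-\sum_{t\le J}\ip{u_{i_t}e_{i_t}}{u'}\,e_{i_t}\Bigr\|\le J^{-1/2}.
\]
Each $i_t$ depends on one latent variable, so the sum is a split sum of size $(J,2)$.

It remains to treat an activation, which applies $\sigma_i$ to the $i$th entry of $z=\sum_kc_ku_k$. For $c,x\in\R^Q$ put
\[
E_\sigma(c,x)=\sigma\Bigl(\sum_kc_kx_k\Bigr)-\sum_kc_k\sigma(x_k).
\]
For each $\eta>0$ there is a $\delta>0$ such that
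\begin{equation}\label{eq:small}
|E_\sigma(c,x)|\le\eta\|x\|\qquad\text{for }\sigma\in\Sigma,\quad\|c\|_\infty\le\Gamma,\quad\|x\|_\infty\le\delta.
\end{equation}
To see this, take a sequence of counterexamples with $s=\|x\|\to0$. Along a subsequence, $c$ and $x/s$ converge, and the functions $t\mapsto\sigma(st)/s$ converge locally uniformly by the Arzel\`a--Ascoli theorem. The limit is continuous and, by~\eqref{eq:additive}, additive. It is therefore linear, so $E_\sigma(c,x)/s\to0$, a contradiction.

Let $x^i=((u_1)_i,\dots,(u_Q)_i)$. The output of the gate is
\[
\sigma(z)=\sum_kc_k\,\sigma(u_k)+\sum_iE_{\sigma_i}(c,x^i)\,e_i.
\]
The first sum is split, after rescaling by the Lipschitz constant. For the second, choose Lipschitz functions $\chi_1,\dots,\chi_Q\ge0$ on $\R^Q$ such that $\chi_k(x)=0$ when $|x_k|\le\delta/2$, and $\sum_k\chi_k(x)\le1$ with equality when $\|x\|_\infty\ge\delta$. Since $\sum_i\|x^i\|^2\le Q$, inequality~\eqref{eq:small} shows that the second sum is within $\eta\sqrt Q$ of
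\[
\sum_k\sum_i\chi_k(x^i)E_{\sigma_i}(c,x^i)\,e_i.
\]
For fixed $k$, only the $\lceil4/\delta^2\rceil$ largest entries of $u_k$ contribute. Let $i$ be the index of the $t$th largest. It depends on one latent variable, and hence so do $e_i$ and $\sigma_i$. The coordinates of $c$ have projective norm at most $\Gamma$, and the coordinates $\ip{u_l}{e_i}$ of $x^i$ have projective norm at most $2$. The functions $\chi_kE_\sigma$, $\sigma\in\Sigma$, are bounded and equicontinuous on $[-\Gamma,\Gamma]^Q\times[-1,1]^Q$. By Lemma~\ref{lem:weier}, the coefficient of $e_i$ is therefore as close as we wish to a polynomial in $(c,x^i)$ of bounded degree, whose coefficients are bounded functions of one latent variable. Such a polynomial has bounded projective norm. This gives the required split sum.

(b) There is a $\kappa>0$ such that, for arbitrarily small $s=|u|+|v|>0$ and some $\sigma\in\Sigma$,
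\[
\Delta=\sigma(u+v)-\sigma(u)-\sigma(v)\quad\text{satisfies}\quad|\Delta|\ge\kappa s.
\]
Let $\|X\|_{\max}\le1$; after padding, we may assume that $X$ is $n\times n$. Take $s$ so small that the integer $d$ with $1/2<2^ds^2\le1$ is at least $2n$. Index the coordinates by $x\in\{-1,1\}^d$, and put
\[
\alpha_i(x)=u\,\frac{1+x_i}2,\qquad\beta_j(x)=v\,\frac{1+x_{n+j}}2.
\]
These vectors have norm at most one. For suitable numbers $a_0,a_1,a_2$,
\[
\sigma(\alpha_i+\beta_j)(x)=a_0+a_1x_i+a_2x_{n+j}+\frac\Delta4x_ix_{n+j}.
\]
The products of distinct coordinates of $x$ form an orthogonal basis, and each has squared norm $2^d$. Let $W$ multiply the basis vector $x_kx_{n+l}$ by $\theta X_{kl}$ for $1\le k,l\le n$, and annihilate the other basis vectors. Then $f(\alpha_i,\beta_j)=\theta2^d\Delta^2X_{ij}/16$. Since $2^d\Delta^2\ge\kappa^2/2$, some $0<\theta\le1$ gives $f(\alpha_i,\beta_j)=\kappa^2X_{ij}/32$ for all $i$ and $j$.
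\end{proof}

\begin{remark}
The rectified linear unit $\max(t,0)$ falls under (b). The theorem also shows that the Euclidean scaling of~\cite{UT} is essential. If vectors are instead scaled to have entries of order one, an activation $\sigma$ becomes the family $\sigma(\sqrt Nt)/\sqrt N$, $N\ge1$. This family is additive at small scales only when $\sigma$ is linear.
\end{remark}

\section{Any smooth topic-symmetric model is of log-rank}\label{sec:symmetric}
We now drop the assumption that $f$ is given by a formula.

\begin{definition}
A model on $\R^N\times\R^N$ is \emph{topic-symmetric} if $f(P\alpha,P\beta)=f(\alpha,\beta)$ for every permutation matrix $P$.
\end{definition}

This symmetry concerns the latent coordinates, and is unrelated to symmetry of the matrix $X$. The next theorem has the derivative hypothesis of~\cite{UT}, imposed in both variables and needed only at the origin.

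\begin{theorem}\label{thm:nice}
Let $f$ be topic-symmetric and equal to its Taylor series at the origin, with $|D^\mu f(0,0)|\le CM^{|\mu|}$ for every multi-index $\mu$. Let $X\in\R^{m\times n}$ be generated from latent vectors $w$ that satisfy $\|w\|\le R$ and $|\sum_iw_i|\le R$. Then, for every $N$,
\[
\rank_\epsilon(X)\le\bigl\lceil2\Lambda^2\log(3mn)/\epsilon^2\bigr\rceil,\qquad\Lambda=C\exp(e^{11MR}).
\]
\end{theorem}

Topic proportions and centered unit vectors satisfy both conditions with $R=1$. The model of Theorem~\ref{thm:zero} satisfies every hypothesis except symmetry.

\begin{proof}
The Taylor term of degree $d$ is $1/d!$ times a sum of $2^d$ expressions $T(w_1,\dots,w_d)$, where each $w_k$ is $\alpha$ or $\beta$ and $T$ is a $d$-linear form. The coefficient $T(e_{i_1},\dots,e_{i_d})$ is at most $CM^d$ in absolute value. By symmetry it depends only on the partition of $\{1,\dots,d\}$ into classes of equal indices. Add $d$ new indices $*_1,\dots,*_d$ and extend $T$ by the same rule, giving the value zero to partitions with more than $N$ classes. Write
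\[
w_k=\sum_i(w_k)_i\,(e_i-e_{*_k})+s_k\,e_{*_k},\qquad s_k=\sum_i(w_k)_i .
\]
Expanding gives
\[
T(w_1,\dots,w_d)=\sum_{J\subset\{1,\dots,d\}}\ \prod_{k\notin J}s_k\sum_{(i_k)_{k\in J}}t_J(i)\prod_{k\in J}(w_k)_{i_k},
\]
where $t_J(i)$ is the value of $T$ with $e_{i_k}-e_{*_k}$ in the positions $k\in J$ and $e_{*_k}$ in the others. We have $|t_J(i)|\le2^dCM^d$, and $t_J(i)$ depends only on the partition $\mathcal P$ of $J$ into classes of equal indices. Moreover, it vanishes if $\{k\}$ is a class. In that case neither $i_k$ nor $*_k$ occurs in another position, so their two contributions cancel.

Thus $T$ is a combination, with coefficients at most $2^dCM^d$ in absolute value, of the terms
\[
\Bigl(\prod_{k\notin J}s_k\Bigr)S_{\mathcal P},\qquad
S_{\mathcal P}=\sum_{\substack{(i_B)_{B\in\mathcal P}\\ \text{distinct}}}\ \prod_{B\in\mathcal P}\prod_{k\in B}(w_k)_{i_B},
\]
where every class of $\mathcal P$ has at least two elements. The pairs $(J,\mathcal P)$ correspond to the partitions of $\{1,\dots,d\}$, so their number is the Bell number $B_d$.

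We remove the condition of distinctness by combining color coding~\cite{AYZ} with Glynn's formula for the permanent~\cite{Glynn}. Suppose that $\mathcal P$ has $b\ge1$ classes. Give each index $i$ an independent uniform color $c(i)\in\{1,\dots,b\}$, and let $\xi_1,\dots,\xi_b$ be independent random signs. The average of $\xi_1\cdots\xi_b\prod_B\xi_{c(i_B)}$ over the signs is one if the $b$ indices $i_B$ receive all $b$ colors, and zero otherwise. The former event has probability $b!/b^b$ if the indices are distinct, and is impossible if they are not. Therefore
\[
S_{\mathcal P}=\frac{b^b}{b!}\,\E\Bigl[\xi_1\cdots\xi_b\prod_{B\in\mathcal P}\ \sum_i\xi_{c(i)}\prod_{k\in B}(w_k)_i\Bigr].
\]
Since $|B|\ge2$, each sum over $i$ is a monomial with one diagonal linear gate and $|B|-1$ pairs, evaluated on vectors of norm at most $R$. Lemma~\ref{lem:monomial} gives $\|S_{\mathcal P}\|_\pi\le e^b2^{|J|-b}R^{|J|}\le(eR)^{|J|}$. Each $s_k$ is a function of one latent variable and is bounded by $R$. Using $\sum_dB_dx^d/d!=\exp(e^x-1)$, we conclude that
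\[
\|f\|_\pi\le\sum_{d\ge0}\frac{2^d}{d!}\,B_d\,2^dCM^d(eR)^d=C\exp(e^{4eMR}-1)\le\Lambda.
\]
Now apply Lemma~\ref{lem:sample}.
\end{proof}

\subsection{Two derivatives suffice}
If one only asks for log-rank, analyticity can be reduced to a little more than two bounded derivatives. In this subsection $\|Df\|$ and $\|D^2f\|$ are Euclidean operator norms, and no condition is placed on the sum of the coordinates.

\begin{theorem}\label{thm:two}
Consider the topic-symmetric $C^2$ models, in all dimensions, for which $|f|$, $\|Df\|$, and $\|D^2f\|$ are at most one on the ball $\|(\alpha,\beta)\|\le3$. Restrict the latent variables to $\|\alpha\|,\|\beta\|\le1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For any fixed modulus of continuity $\omega$, the models for which $D^2f$ has modulus $\omega$ on that ball form a class of log-rank.
\item The whole class is universal.
\end{enumerate}
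\end{theorem}

Write $f(Z)$ for $f(\alpha,\beta)$, where $Z=[\alpha\ \beta]\in\R^{N\times2}$ has rows $z_i\in\R^2$. The main step says that a model as in (a) sees the small topics only through their sums and their Gram matrix. In particular, the only interaction between $\alpha$ and $\beta$ that it detects on those topics is the inner product.

\begin{lemma}\label{lem:diffuse}
Let $f$ be as in Theorem~\ref{thm:two}\textup{(a)}, and let $\|Z\|,\|Z'\|\le\sqrt2$. Suppose that the rows of $Z$ and $Z'$ indexed by a set $I$ have norm at most $\delta$. Put $\mu=|I|^{-1/2}\sum_{i\in I}z_i$ and $S=\sum_{i\in I}z_iz_i^T$, both zero if $I$ is empty, and define $\mu'$ and $S'$ likewise. Then, for an absolute constant $C$,
\[
|f(Z)-f(Z')|\le C\bigl(\|Z_{I^c}-Z'_{I^c}\|+\|\mu-\mu'\|+\|S-S'\|+\delta+\omega(16\delta)\bigr).
\]
\end{lemma}
\begin{proof}
For $|I|\le1$ this follows from the bound on $Df$. Otherwise write $Z=Z_0+Y$, where $Z_0$ is obtained by replacing the rows in $I$ by their average, and write $Z'=Z_0'+Y'$ likewise. Then
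\[
\|Z_0-Z_0'\|\le\|Z_{I^c}-Z'_{I^c}\|+\|\mu-\mu'\|,\qquad Y^TY=S-\mu\mu^T.
\]
For a uniformly random permutation $P$ of $I$,
\[
\E\|Y^TPY'\|^2=\frac{\|Y\|^2\|Y'\|^2}{|I|-1}\le4\delta^2 .
\]
Permuting the rows of $Z'$ within $I$ changes none of the quantities in the statement. We may therefore assume that $\|Y^TY'\|\le2\delta$.

For $0\le\theta\le\pi/2$ put $Y_\theta=Y\cos\theta+Y'\sin\theta$ and $V=Z_0+Y_\theta$. Then $\|V\|\le\sqrt6$, and the rows $v_i$, $i\in I$, have norm at most $4\delta$. Let $G_i$ be the gradient of $f$ with respect to row $i$, and let $H_{ij}$ be the $2\times2$ blocks of the Hessian. Fix distinct $i,j\in I$. By symmetry, $G_j(V)$ equals $G_i$ evaluated at $V$ with rows $i$ and $j$ exchanged. Taylor's theorem thus gives, with all derivatives evaluated at $V$,
\[
\|G_i-G_j-(H_{ii}-H_{ij})(v_i-v_j)\|\le\sqrt2\,\omega(16\delta)\|v_i-v_j\|.
\]
Any ordered pair of distinct indices in $I$ can be carried to any other by permuting at most four rows, which moves $V$ by at most $16\delta$. By symmetry again, all the matrices $H_{ii}-H_{ij}$ are within $2\omega(16\delta)$ of one of them, say $A$, and $\|A\|_2\le2$. Hence
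\begin{equation}\label{eq:gradient}
\|G_i-G_j-A(v_i-v_j)\|\le4\omega(16\delta)\|v_i-v_j\|,\qquad i,j\in I.
\end{equation}

The rows $\dot y_i$ of $\dot Y_\theta=dY_\theta/d\theta$ sum to zero. Therefore
\[
\frac{d}{d\theta}f(Z_0+Y_\theta)=\sum_{i\in I}\ip{G_i}{\dot y_i}=\frac1{2|I|}\sum_{i,j\in I}\ip{G_i-G_j}{\dot y_i-\dot y_j}.
\]
By~\eqref{eq:gradient} and the Cauchy--Schwarz inequality, this differs from $\operatorname{tr}(AY_\theta^T\dot Y_\theta)$ by at most $4\omega(16\delta)\|Y_\theta\|\|\dot Y_\theta\|\le16\,\omega(16\delta)$. Finally,
\[
Y_\theta^T\dot Y_\theta=(Y'^TY'-Y^TY)\sin\theta\cos\theta+Y^TY'\cos^2\theta-Y'^TY\sin^2\theta
\]
has norm $\mathcal{O}(\|S-S'\|+\|\mu-\mu'\|+\delta)$. Integrating in $\theta$ bounds $|f(Z)-f(Z_0+Y')|$. The remaining difference $|f(Z_0+Y')-f(Z')|$ is at most $\|Z_0-Z_0'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Put $p_{ab}(Z)=\sum_i\alpha_i^a\beta_i^b$ for $a+b\ge2$, and use the same sum divided by $\sqrt N$ for $a+b=1$. By Lemma~\ref{lem:monomial} in the first case, and trivially in the second, $\|p_{ab}\|_\pi\le2^{a+b}$. Let $p^{(d)}(Z)$ list these numbers for $1\le a+b\le d$. We claim that for each $\epsilon>0$ there is a $d$, independent of $f$ and $N$, such that
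\begin{equation}\label{eq:statistics}
\|p^{(d)}(Z)-p^{(d)}(Z')\|_\infty\le1/d\quad\Longrightarrow\quad|f(Z)-f(Z')|\le\epsilon .
\end{equation}

Suppose not, and take a counterexample for each $d$. Associate with $Z$ the measure on the disc of radius $\sqrt2$ that puts mass $\|z_i\|^2$ at each row $z_i$. Its total mass is at most $2$, and its moments are $p_{a+2,b}+p_{a,b+2}$. Along a subsequence, the measures of $Z$ and of $Z'$ therefore converge weakly to the same limit. Choose $\delta>0$ with $C(\delta+\omega(16\delta))<\epsilon$, such that the limit gives no mass to the circle of radius $\delta$.

Each matrix has at most $2/\delta^2$ rows of norm greater than $\delta$. Along a further subsequence, the numbers of these large rows are constant and the rows converge. Since the limit measures agree, the limiting multisets of large rows agree. After permuting the rows of $Z'$, the large rows of the two matrices thus occupy the same $h$ positions, and their differences tend to zero. Let $I$ be the set of the other positions. Then $S-S'\to0$. Also $\mu-\mu'\to0$, because $N/|I|\le h+1$ whenever $I$ is nonempty. Lemma~\ref{lem:diffuse} now gives $|f(Z)-f(Z')|<\epsilon$ for large $d$ in the subsequence. This contradiction proves~\eqref{eq:statistics}.

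Given $f$, define
\[
\Phi(y)=\inf_{Z'}\bigl(f(Z')+2d\,\|y-p^{(d)}(Z')\|_\infty\bigr),
\]
where $Z'$ ranges over pairs of latent variables. By~\eqref{eq:statistics} and $|f|\le1$, we have $|\Phi(p^{(d)}(Z))-f(Z)|\le\epsilon$. The functions $\Phi$ are $2d$-Lipschitz, and are uniformly bounded on a cube containing the range of $p^{(d)}$. By Lemma~\ref{lem:weier}, $f$ is within $2\epsilon$ of one of finitely many fixed polynomials in the $p_{ab}$. These have projective norms bounded independently of $N$, and Lemma~\ref{lem:sample} applies.

(b) Fix a smooth function $\phi$ supported in $(1/2,2)$ with $\phi(1)=1$, and put
\[
q_k(\alpha)=\sum_i16^{-k}\phi(4^k\alpha_i),\qquad f(\alpha,\beta)=c\sum_{k,l}X_{kl}\,q_k(\alpha)q_l(\beta),
\]
where $X$ is $m\times n$ and $\|X\|_{\max}\le1$. This model is topic-symmetric. A coordinate $\alpha_i$ contributes to at most one $q_k$, and if it does then $4^{-k}\le2|\alpha_i|$. Hence, for $j=0,1,2$ and any vector $v$,
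\[
\sum_k|D^jq_k(\alpha)[v,\dots,v]|\le C_\phi\|\alpha\|^{2-j}\|v\|^j .
\]
By the product rule, $f$ belongs to the class for some $c>0$ that depends only on $\phi$. Take $N\ge16^{\max(m,n)}$, and let $w^k$ be a unit vector with $16^k$ entries equal to $4^{-k}$. Then $q_l(w^k)$ is one for $l=k$ and zero otherwise, so $f(w^k,w^l)=cX_{kl}$.
\end{proof}

\section*{Conclusion}
We asked when the number of topics behind a data matrix is irrelevant to its approximate rank. Smoothness is not enough, but it becomes enough once the nonlinearities act entrywise or symmetrically. For vector networks with Lipschitz activations the required smoothness is known exactly, and for topic-symmetric models the threshold lies at two derivatives. On the other side of either threshold, every matrix occurs.

These results do not describe all classes of log-rank. They concern latent variables of bounded Euclidean norm, and their constants, although free of the dimension, grow quickly with the radius and in general with the depth. We have not determined the best dependence on $\epsilon$ in Theorem~\ref{thm:main}(b) and (c) or in Theorems~\ref{thm:dichotomy} and~\ref{thm:two}.

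\end{document}
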